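\documentclass[12pt]{article}

\usepackage{amssymb,amsmath}

\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bP}{\mathbf{Pr}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}

\newtheorem{propn}{Proposition}
\newtheorem{cor}[propn]{Corollary}

\begin{document}

\begin{center}
{\large The cost of lowering the peak sidelobe level\\ of a random binary sequence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A typical binary sequence of length $n$ has peak sidelobe level close to
$\sqrt{2n\log n}$. We ask how many of its entries must be changed to bring
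the level down to $\sqrt{2n\psi(n)}$. We find this number asymptotically,
for almost all sequences, provided that $\psi(n)/\log\log n$ and
$\log n-\frac32\log\log n-\psi(n)$ both tend to infinity.
For $\psi(n)=\log n-\beta\log\log n$, changes become necessary when $\beta$
passes $3/2$, and there is a second transition at $\beta=5/2$. Up to that point
the cost is set by the largest sidelobe alone, and beyond it by all the
offending sidelobes together. For $\psi(n)=\alpha\log n$ with fixed
$0<\alpha<1$, the cost is asymptotic to an explicit constant times
$n^{1-\alpha/2}(\log n)^{-7/4}$.
\end{abstract}

Let $\cB_n=\{-1,+1\}^n$ be the set of {\bf binary sequences}
$A=(a_0,\ldots,a_{n-1})$ of length $n$. The aperiodic {\bf autocorrelations}
of $A$ and its {\bf peak sidelobe level} (PSL) are
$$
c_k=\sum_{j=0}^{n-k-1}a_ja_{j+k}\quad(1\le k\le n-1),
\qquad \mu(A)=\max_{1\le k\le n-1}\abs{c_k}.
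$$
We give $\cB_n$ the uniform probability measure. A property holds for
{\bf almost all} sequences, or with high probability, if its probability
tends to $1$ as $n\to\infty$. Logarithms are natural.

The typical size of $\mu(A)$ is well understood. After work of Moon \& Moser
\cite{MM}, Mercer \cite{Mer06}, and Alon, Litsyn \& Shpunt \cite{ALS},
Schmidt \cite{Sch14} showed that $\mu(A)/\sqrt{2n\log n}\to1$ in probability.
Mercer \cite{Mer15} took up the second-order term. He estimated the
probability that $\mu(A)>\sqrt{2n\psi(n)}$ for a general function $\psi$,
and deduced that almost all sequences satisfy
\begin{equation}\label{mercer}
\mu(A)\le\sqrt{2n(\log n-\beta\log\log n)}
\end{equation}
for each fixed $\beta<1$. A recent preprint of Kasugai \cite{Kas} shows that
$\mu(A)^2/2n-\psi_0$ has a Gumbel limit law, where
$$
\psi_0=\log n-\tfrac32\log\log n .
$$
So (\ref{mercer}) holds for almost all sequences if $\beta<3/2$, and fails
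for almost all if $\beta>3/2$. Better sequences do exist: the bounds of order
$\sqrt{n\log n}$ for the least PSL in \cite{Sch12,Mer15} are improved to
$O(\sqrt n)$ in \cite{Kas}, by means of special maximal-length sequences.

These results do not say where the better sequences lie in relation to the
typical ones. If a random sequence fails (\ref{mercer}), how much of it must
be changed to make it pass? We define the {\bf repair cost} $D(A,\lam)$ to be
the least number of entries of $A$ whose signs must be changed to obtain a
sequence with PSL at most $\lam$ (and $\infty$ if this is impossible).
Quantities of this kind have been studied under the name of resilience for
a single linear form \cite{BFK} or polynomial \cite{ARW} in random signs.
We know of no earlier work on the question for the PSL, where $n-1$ quadratic
forms have to be controlled at once.

For a positive function $m(n)$, we write $D\sim m$ if $D/m\to1$ in
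probability. Our results are the following.

\begin{propn}
Let $\psi=\psi(n)$ satisfy $\psi/\log\log n\to\infty$ and
$\psi_0-\psi\to\infty$. Then
$$
D\big(A,\sqrt{2n\psi}\,\big)\sim\max\{m_1,m_2\},
$$
where
$$
m_1=\frac{\sqrt{2n\psi_0}-\sqrt{2n\psi}}{4},
\qquad
m_2=\frac{n\,e^{-\psi/2}}{\sqrt8\,\pi^{1/4}\,\psi^{7/4}} .
$$
\end{propn}

\begin{cor}
Fix $\beta$, and let $D$ be the number of changes needed to make $A$ satisfy
{\rm(\ref{mercer})}. If $\beta<3/2$, then $D=0$ for almost all sequences.
If $\beta>3/2$, then
$$
D\sim
\begin{cases}
\big(\beta-\frac32\big)\sqrt{\dfrac{n}{32\log n}}\,\log\log n
 & \mbox{if } \beta\le5/2,\\[3ex]
\dfrac{\sqrt n\,(\log n)^{(2\beta-7)/4}}{\sqrt8\,\pi^{1/4}}
 & \mbox{if } \beta>5/2.
\end{cases}
$$
\end{cor}

\begin{cor}
Fix $0<\alpha<1$. Then
$$
D\big(A,\sqrt{2\alpha n\log n}\,\big)\sim
\frac{n^{1-\alpha/2}}{\sqrt8\,\pi^{1/4}(\alpha\log n)^{7/4}} .
$$
\end{cor}

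One can also fix the budget and ask for the level. Let $\mu_r(A)$ be the
least PSL that can be reached from $A$ by changing at most $r$ entries.

\begin{cor}
Let $r=r(n)$ satisfy $r\ge\sqrt n$ and $\log(n/r)/\log\log n\to\infty$.
Then, in probability,
$$
\frac{\mu_r(A)^2}{2n}
=2\log\frac nr-\frac72\log\Big(2\log\frac nr\Big)-\log(8\sqrt\pi)+o(1).
$$
In particular, $\mu_r(A)\sim2\sqrt{n\log(n/r)}$.
\end{cor}

For example, almost every sequence can be given PSL $o(\sqrt{n\log n})$
by changing $o(n)$ of its entries. We do not determine the cost when
$\psi=O(\log\log n)$, and we do not claim an efficient algorithm for finding
the changes.

Informally, the two terms in Proposition 1 arise as follows. One change moves
each $c_k$ by at most $4$, so the largest sidelobe alone forces about $m_1$
changes. On the other hand, the amounts by which the $c_k$ overshoot form a
vector of Euclidean length about $m_2\sqrt{8\psi}$. The effect of one change
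in the direction of that vector is roughly normal with variance $8$, so the
best $ne^{-\psi/2}$ positions gain about $\sqrt{8\psi}$ each. Most of the work
lies in controlling the interactions between changes, which could a priori
be as large as their separate effects, and in repairing every sidelobe rather
than most of them.

\medskip
{\bf Notation and tools.}

Fix $0<\eps<1/10$, let $\psi$ be as in Proposition 1, and let $n$ be large. Put
\begin{gather*}
L=\log n,\qquad \lam=\sqrt{2n\psi},\qquad h=n/\lam,\qquad
\tau=\sqrt n/L^2,\qquad m=\max\{m_1,m_2\},\\
N=ne^{-\psi},\qquad M=\frac{N}{\sqrt\pi\,\psi^{3/2}},\qquad
\Sigma=h\sqrt{2M}=m_2\sqrt{8\psi},\\
\kappa=e^{-\eps^2\psi/100},\qquad b=\lfloor\kappa n\rfloor .
\end{gather*}
Constants $C$, and implied constants, may depend on $\eps$. We write
$F\lesssim V$ or $F=\tO(V)$ if $\abs F\le L^CV$. Since $\psi/\log L\to\infty$,
{\it we have $\tO(\kappa^\delta)=o(1)$ for every fixed $\delta>0$.}
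The numbers $m$, $\Sigma$ and $\sqrt{nN}=ne^{-\psi/2}$ agree up to powers of
$L$, so $m/n$ and $N/m$ are less than $\kappa^{10}$. Also $m_1$ has order
$(\psi_0-\psi)\sqrt{n/L}$, and
$$
M\to\infty,\qquad \tau\sqrt L=o(h),\qquad \tau=o(m_1),\qquad h=o(m).
$$
(For the last relation, use $m_1$ if $\psi\ge L/2$ and $m_2$ otherwise.)

We write $a$ for $A$ regarded as a vector. Vectors $x,u\in\R^n$ are indexed by
positions $0,\ldots,n-1$, vectors $z\in\R^{n-1}$ by shifts $1,\ldots,n-1$,
and both are extended by zero. Let $c(x)$ be the vector of autocorrelations of
$x$, let $c(x,u)_k=\sum_ju_j(x_{j+k}+x_{j-k})$, and let $T_z$ be the $n\times n$
matrix with entries $z_{\abs{i-j}}$. Then $c(u,u)=2c(u)$ and
\begin{equation}\label{expand}
c(a-2u)=c(a)-2c(a,u)+4c(u),\qquad \ip z{c(x,u)}=\ip u{T_zx}.
\end{equation}
For either kind of vector, put $\hat x(\theta)=\sum_jx_je^{2\pi ij\theta}$ and
$\norm x_*=\max_\theta\abs{\hat x(\theta)}\ge\norm x_2$.
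By Bernstein's inequality for polynomials, $\norm x_*$ is at most twice the
maximum over $8n$ equally spaced $\theta$. Restricting a vector to an
interval multiplies $\norm\cdot_*$ by at most $O(L)$, the $L^1$ norm of a
Dirichlet kernel. This and Parseval's identity give
\begin{equation}\label{fourier}
\norm{T_z}\le2\norm z_*,\qquad
\norm{T_zx}_2\le\sqrt2\,\norm x_*\norm z_2,\qquad
\norm{c(x,u)}_*\lesssim\norm x_*\norm u_* .
\end{equation}

The terms of any one $c_k$ are independent signs \cite{Mer06}. Let $I_0$ and
$I_1$ be the intervals of $b$ positions starting at $0$ and at
$\lfloor n/2\rfloor$. Call $a$ {\bf regular} if $\norm a_*\le L\sqrt n$, if
$\norm{a\one_{I_0}}_*$ and $\norm{a\one_{I_1}}_*$ are at most $L\sqrt b$, and if
every run of at most $b$ consecutive terms of any $c_k$ has sum at most
$L\sqrt b$ in absolute value. By Chernoff's bound, almost all sequences are
regular. Note that $L\sqrt b=o(\tau)$.

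We use four known results. For the first two, see Chapters 5, 7 and 15 of \cite{BLM}.

\smallskip
(T1) (Talagrand.) If $F$ is convex and $K$-Lipschitz on $\R^n$, then
$$
\bP\big[\abs{F(a)-\bE F(a)}\ge t\big]\le C\exp(-t^2/CK^2).
$$

(T2) For a function $F$ of independent signs, let $\partial_jF$ be half the
difference between its values at $a_j=+1$ and $a_j=-1$, and let
$\abs{\nabla F}^2=\sum_j(\partial_jF)^2$. The logarithmic Sobolev inequality
$\mathrm{Ent}(g^2)\le2\bE\abs{\nabla g}^2$ and Herbst's argument give
\begin{equation}\label{herbst}
\log\bE e^F\le\bE F+\tfrac12\max\abs{\nabla F}^2 .
\end{equation}
Also, $\bE\abs{F-\bE F}^p\le(Cp)^{p/2}\,\bE\abs{\nabla F}^p$ for $p\ge2$.
For a nonrandom $V$, write $F\prec V$ if for every constant $C'$ there is a $C$ with
$\bP[\abs F>L^CV]\le\exp(-L^{C'})$. For example, $\norm a_*\prec\sqrt n$.
Taking $p$ to be a power of $L$, we see that if $\abs F$ and $1/V$ are at most
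$n^{O(1)}$, then
\begin{equation}\label{grad}
\abs{\nabla F}\prec V\quad\Longrightarrow\quad F-\bE F\prec V .
\end{equation}
Note also that $|\nabla\sqrt Z|\le\abs{\nabla Z}/\sqrt Z$ for positive $Z$.

\smallskip
(T3) (Maurey; see \cite{Pis}.) If $p_1,\ldots,p_n$ are vectors of Euclidean length
at most $\rho$, and $r$ is a positive integer, then every $\sum x_ip_i$ with
$\norm x_1\le1$ is within $\rho/\sqrt r$ of one of the at most $(2n+1)^r$
averages of $r$ elements of $\{0,\pm p_1,\ldots,\pm p_n\}$, repetitions allowed.

\smallskip
(T4) (Krahmer, Mendelson \& Rauhut \cite[Theorem 1.1]{KMR}.) Let $\Phi$ consist
of $b$ specified rows of the circulant matrix generated by $a$. If $0<\delta<1$ and
$b\ge C\delta^{-2}r\log^2r\log^2n$, then with probability at least
$1-n^{-\log n\log^2r}$ we have $\norm{\Phi d}_2^2\le(1+\delta)b\norm d_2^2$ for all $d$
with at most $r$ nonzero entries. Sorting the entries of an arbitrary $d$ by size
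into groups of $r$ then gives
\begin{equation}\label{rip}
\norm{\Phi d}_2\le(1+\delta)\sqrt b\,\big(\norm d_2+\norm d_1/\sqrt r\,\big).
\end{equation}

We now define the overshoot. Choose an odd $C^2$ function $f$, convex on
$[0,\infty)$, with $0\le f'\le1$ and $\abs{f''}\le1/\tau$, such that
$$
f(x)=0\quad(0\le x\le\lam-11\tau),\qquad
f(x)=x-\lam+10\tau\quad(x\ge\lam-9\tau).
$$
The {\bf excess vector} $X$ has entries $X_k=f(c_k)$, so
\begin{equation}\label{slack}
\norm{c(a)-X}_\infty\le\lam-10\tau .
\end{equation}
We also need a trimmed version. Let $J=\lfloor n/b\rfloor$, and for $0\le j<J$ call
$[jb,(j+1)b)$ the $j$th {\bf block}. A shift $k$ is {\bf active} in block $j$ if
$b\le k\le jb$. For $b\le k<n$, let $s_k$ be the sum of $a_ia_{i-k}$ over all $i$
in blocks where $k$ is active. If $a$ is regular, then
$\abs{c_k-s_k}\le2L\sqrt b\le\tau$. Put
$$
\bar X_k=m\tanh\big(f(s_k)/m\big)\quad(k\ge b),\qquad \bar X_k=0\quad(k<b).
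$$

Our first fact concerns one shift at a time.

\medskip
{\bf Fact A.} We have
$$
\sum_k\bP\big[\abs{c_k}>\lam+xh\big]=(1+o(1))Me^{-x}
$$
for each fixed $x\ge-1$. This needs only $\psi\to\infty$ and $\psi\le2L$.
The expected number of nonzero $X_k$ is $O(M)$, and
$$
\sum_k\bE\abs{f(c_k)}^p=(p!+o(1))Mh^p
$$
for each fixed integer $p\ge1$. All this remains true with $s_k$ $(k\ge b)$
in place of $c_k$. Moreover, $\bE X_k^2\lesssim ne^{-\psi(1+k/n)}$.

{\bf Proof of Fact A:}

Let $S_v$ be a sum of $v$ independent signs. The probability that
$\abs{S_v}>t\sqrt v$ is asymptotic to $\sqrt{2/\pi}\,t^{-1}e^{-t^2/2}$ when
$t\to\infty$ and $t=o(v^{1/6})$ \cite[Chapter VII]{Fel}, and it is at most
$Ct^{-1}e^{-t^2/2}$ for all $t>0$ \cite{Pin}. Take $v=n-k$ and
$t\sqrt v=\lam+xh$. Since $\lam h=n$, we have $t^2/2\ge(\psi+x)(1+k/n)$.
So for all $x\ge-1$,
$$
\bP\big[\abs{c_k}>\lam+xh\big]\le C\psi^{-1/2}e^{-\psi-x}e^{-k\psi/n}.
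$$
When $x$ and $k\psi/n$ are bounded, the same probability is asymptotic to
$(\pi\psi)^{-1/2}e^{-\psi-x}e^{-k\psi/n}$. Summing over $k$ gives the first claim.
Now $\abs{f(c_k)}$ lies between $(\abs{c_k}-\lam)_+$ and
$(\abs{c_k}-\lam+11\tau)_+$, and $\tau=o(h)$. The other claims follow by
integrating in $x$, with dominated convergence. Passing to $s_k$ omits
fewer than $b$ shifts and lowers $v$ by at most $2b$. This does not affect the
estimates, because $b\psi/n\to0$.

\medskip
The next fact lets us bound exponential moments as if the large sidelobes were
independent. As in Schmidt's construction \cite{Sch12}, we read the sequence from
left to right, so that new entries act linearly.

\medskip
{\bf Fact B.} There is an event $\cG$ of probability $1-o(1)$ with the
following property. Let $g_k$ $(b\le k<n)$ be $C^2$ functions that vanish for
$\abs x\le\lam-11\tau$ and satisfy
$$
\abs{g_k}\le1,\qquad g_k'\lesssim\frac1{\sqrt{nN}},\qquad
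g_k''\lesssim\frac1{n\sqrt N}.
$$
Then for large $n$, uniformly over all such families with given implied constants,
$$
\bE\Big[\one_\cG\exp\sum_kg_k(s_k)\Big]\le2\prod_k\bE\exp g_k(s_k).
$$

{\bf Proof of Fact B:}

Let $s_{k,j}$ be the part of $s_k$ coming from blocks before the $j$th, and let
$v(k,j)$ be the number of terms that remain. Put
$$
p_{k,j}=\min\Big\{1,\ 2\cosh\Big(\frac{s_{k,j}}h\Big)
\exp\Big(\frac{v(k,j)}{2h^2}-\frac{\lam-11\tau}h\Big)\Big\}.
$$
This is Chernoff's bound for the conditional probability that
$\abs{s_k}\ge\lam-11\tau$. Let $\cG_j$ be the event that $\sum_kp_{k,j}\le LN$ and that
(\ref{rip}) holds, with $\delta=\kappa$ and $r=\lceil N/\kappa^2\rceil$, for the matrix
$(a_{i-k})$ with $i$ in block $j$ and $k$ active there. This event depends only on
earlier blocks. Let $\cG$ be the event that $a$ is regular and all the $\cG_j$ hold.

The second expression in the definition of $p_{k,j}$ is a supermartingale in $j$,
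with initial value at most $3e^{-\psi}$. By the maximal inequality, the conditions
$\sum_kp_{k,j}\le LN$ all hold with probability at least $1-3/L$. Together with
(T4), this shows that $\bP[\cG]\to1$.

Let $\ell_{k,j}(x)=\log\bE\exp g_k(x+S_{v(k,j)})$. Fix $j$ and condition on
earlier blocks for which $\cG_j$ holds. For active $k$, write $p_k=p_{k,j}$ and
$$
\Delta_k=\sum_{i\ {\rm in\ block}\ j}a_ia_{i-k},\qquad
\xi_k(x)=\ell_{k,j+1}(s_{k,j}+x)-\ell_{k,j}(s_{k,j}).
$$
Since $k\ge b$, each $\Delta_k$ is a linear form in the new signs. We have
$\bE e^{\xi_k(\Delta_k)}=1$ and $\abs{\xi_k}\le2$. For $\abs x\le L\sqrt b=o(h)$,
differentiation under the expectation gives
\begin{equation}\label{xi}
\xi_k'(x)\lesssim\frac{p_k}{\sqrt{nN}},\qquad
\xi_k''(x)\lesssim\frac{p_k}{n\sqrt N},\qquad
\xi_k'(x)-d_k\lesssim\frac{\sqrt\kappa\,p_k}{\sqrt{nN}},
\end{equation}
where $d_k=\xi_k'(0)$. Redefine $\xi_k$ outside this interval by continuing it along
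its tangent lines. This changes nothing when $a$ is regular, and (\ref{xi}) now holds
on the whole line (the middle bound almost everywhere). Since
$\abs{\xi_k(x)}\le2+\abs x/\sqrt b$ and $\bP[\abs{\Delta_k}>L\sqrt b]\le2e^{-L^2/2}$,
we still have $\bE e^{\xi_k(\Delta_k)}\le1+n^{-3}$.

Let $F_j=\sum_k\xi_k(\Delta_k)$. For $i$ in block $j$, Taylor's theorem gives
$$
\partial_iF_j=\sum_ka_{i-k}\,\xi_k'(\Delta_k)+\tO(\sqrt N/n).
$$
We have $\sum p_k^2\le\sum p_k\lesssim N$. So $\norm d_2\lesssim n^{-1/2}$, and the vector
$(\xi_k'(\Delta_k))_k$ is within $\tO(\sqrt{\kappa/n})$ of $d$ and has $\ell^1$ norm
$\tO(\sqrt{N/n})$. By (\ref{rip}), whatever the new signs are,
\begin{equation}\label{B1}
\abs{\nabla F_j}^2\le b\big(\norm d_2+\tO(\sqrt{\kappa/n})\big)^2
=b\norm d_2^2+\tO(\kappa^{3/2}).
\end{equation}

Next let $\eta_k=\xi_k(\Delta_k)-\bE\xi_k(\Delta_k)$. By (\ref{xi}), it differs from
$d_k\Delta_k$ by $\tO(\kappa p_k/\sqrt N)$ in $L^2$, and its $L^3$ norm is
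$\tO(\sqrt\kappa\,p_k/\sqrt N)$. Using $e^x\ge1+x+x^2/2+x^3/6$, we get
$$
n^{-3}-\bE\xi_k(\Delta_k)\ge\log\bE e^{\eta_k}
\ge\tfrac12bd_k^2-\tO(\kappa^{3/2}p_k^2/N).
$$
Summing over $k$ gives $\bE F_j\le-\frac12b\norm d_2^2+\tO(\kappa^{3/2})$.
By (\ref{herbst}) and (\ref{B1}), the conditional expectation of $e^{F_j}$ is
therefore at most $\exp\tO(\kappa^{3/2})$.

Applying this to each of the $J\le2/\kappa$ blocks, we find
$\bE\prod_j\one_{\cG_j}e^{F_j}\le\exp\tO(\sqrt\kappa)\le2$. On $\cG$, the sum
$\sum_jF_j$ telescopes to $\sum_k\big(g_k(s_k)-\log\bE e^{g_k(s_k)}\big)$,
which proves the fact.

\medskip
{\bf Fact C.} With high probability:
\begin{itemize}
\item[(i)] $\mu(A)-\lam=(4+o(1))m_1$;
\item[(ii)] $\norm X_2^2$ and $\norm{\bar X}_2^2$ both equal $\Sigma^2+o(m^2\psi)$,
and $\sum_kX_k^4=o(m^4\psi)$;
\item[(iii)] $\norm X_*\lesssim m$.
\end{itemize}

{\bf Proof of Fact C:}

Part (i) is a consequence of the limit law in \cite{Kas}, but it is quickly
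proved here. Let $\omega\to\infty$ with $\omega\le\log L$ and
$\omega=o(\psi_0-\psi)$. Fact A, with $\psi_0+\omega$ in place of $\psi$, shows that
$\mu(A)\le\sqrt{2n(\psi_0+\omega)}$ with high probability. Now use $\psi_0-\omega$ in
place of $\psi$. Then $N\lesssim1$, so Fact B applies to $g_k=-\tanh^2(f/h)$.
By Fact A, its right side is at most $2e^{-M/C}=o(1)$. So with high probability some
$f(s_k)$ is nonzero, and $\mu(A)\ge\sqrt{2n(\psi_0-\omega)}-12\tau$.
Both bounds are $\sqrt{2n\psi_0}+o(m_1)$.

For (ii), recall that $\Sigma^2\le8\psi m^2$ and $h=o(m)$, so $Mh^4=o(m^4\psi)$.
The bound on fourth powers follows from Fact A and Markov's inequality.
Next take $g_k=\pm\tanh^2(f/m)$ in Fact B. Since
$\log\bE e^{g}\le\bE g+\bE g^2$ when $\abs g\le1$, Fact A gives
$$
\bE\big[\one_\cG\exp(\pm\norm{\bar X}_2^2/m^2)\big]
\le\exp\big(\pm\Sigma^2/m^2+o(\psi)\big).
$$
This proves the claim for $\bar X$. For $X$, it suffices to check that
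$\norm{X-\bar X}_2^2=o(\Sigma^2)$ with high probability. The shifts $k<b$ contribute
$\tO(\kappa\Sigma^2)$ in expectation. Replacing $f(c_k)$ by $f(s_k)$ moves at most $LM$
entries by at most $\tau$, with high probability. Applying the hyperbolic tangent
contributes $O(Mh^6/m^4)$ in expectation. All three contributions are $o(\Sigma^2)$.

For (iii), we use the logistic function $\varphi(x)=1/(1+e^{-x})$, which satisfies
\begin{equation}\label{logistic}
\abs{\varphi'(x)},\abs{\varphi''(x)}\le\varphi(x)\le\min\{1,e^x\},\qquad
\varphi(x+t)\le e^{\abs t}\varphi(x).
\end{equation}
Let $w(x)=\varphi((x-\lam)/h)+\varphi((-x-\lam)/h)$ and $Z=\sum_kw(c_k)$.
Then $Z\le2n$ and $\bE Z\le2n\exp(n/2h^2-\lam/h)=2N$. Both $g=hw$ and $g=f$ satisfy
$g'\lesssim w$ and $g''\lesssim w/\sqrt n$. For either choice, let
$F=\sum_k\gamma_kg(c_k)$ with constants $\abs{\gamma_k}\le1$. Taylor's theorem gives
$$
\partial_jF=(T_za)_j+\tO(Z/\sqrt n),\qquad z_k=\gamma_kg'(c_k).
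$$
By (\ref{fourier}), $\abs{\nabla F}\lesssim\norm a_*\sqrt Z+Z\lesssim\norm a_*\sqrt Z$.
The choice $F=hZ$ shows that $|\nabla\sqrt Z|\prec1$, so $Z\prec N$ by (\ref{grad}).
When $g=f$, we have $\bE F=0$ because $f$ is odd, so (\ref{grad}) gives
$F\prec\sqrt{nN}$. Take $\gamma_k=\cos2\pi k\theta$ and $\gamma_k=\sin2\pi k\theta$ at
$8n$ equally spaced $\theta$ to finish the proof.

\medskip
{\bf Proof of Proposition 1 (lower bound):}

We show that $D(A,\lam)\ge(1-7\eps)m$ with high probability. Since
$D(A,\lam)\ge(\mu(A)-\lam)/4$, Fact C(i) deals with those $n$ for which $m=m_1$.
So assume $m=m_2$. Then $\Sigma=m\sqrt{8\psi}$ and $M/\psi=4m^2/h^2\to\infty$.

We measure the effect of the changes in the direction $y=\bar X/\Sigma$. Put
$$
Y(\theta)=2\sum_ky_k\cos2\pi k\theta,\qquad t=(1+\eps)\sqrt{2\psi}.
$$
For $1\le\alpha\le\sqrt\psi$ and constants $\abs{\gamma_k}\le2$, Fact B applies to
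$g_k=\alpha\gamma_k(m/\Sigma)\tanh(f/m)$. Each $g_k(s_k)$ is symmetric, so
$\log\bE e^{g_k}\le\frac12\bE g_k^2+\bE g_k^4$. By Fact A,
\begin{equation}\label{mgf}
\bE\Big[\one_\cG\exp\Big(\alpha\sum_k\gamma_ky_k\Big)\Big]
\le2\exp\big((2+o(1))\alpha^2\big),
\end{equation}
since the fourth moments contribute $O(\alpha^4/M)=o(\alpha^2)$.
Taking $\alpha=1$ shows that $\norm y_*=O(L)$ with high probability.
Now take $\gamma_k=-2\cos2\pi k\theta$, integrate (\ref{mgf}) over $\theta\in[0,1]$,
and apply Markov's inequality. We do this for $\alpha=\eps\sqrt\psi/4$ and for
$\alpha=t/2$, using $x_+^2\le e^{\alpha x}$ in the second case. If
$$
\Omega=\{\theta:-Y(\theta)>\eps\sqrt\psi\},\qquad R=(-Y-2t)_+,
$$
the result is that, with high probability,
\begin{equation}\label{symbol}
\abs\Omega\le e^{-\eps^2\psi/8+o(\psi)}\le\kappa,\qquad
\int_0^1R^2\le e^{-t^2/2+o(\psi)}\le e^{-(1+\eps)\psi}.
\end{equation}

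Round the entries of $y$ toward zero to multiples of $n^{-2}$, and redefine
$Y$, $\Omega$ and $R$ accordingly. This moves $Y$ by at most $2/n$, so the
same estimates hold. By Facts A and C, with high probability $y$ has at most $LM$
nonzero entries and $\norm y_2^2=1+o(1)$. So $y$ lies in the nonrandom family
$\cY_0$ of all vectors with at most $LM$ nonzero entries, all multiples of $n^{-2}$,
for which $\norm y_2^2\le1+\eps$, $\norm y_*\le L^2$ and $\abs\Omega\le\kappa$.
Clearly $\log\abs{\cY_0}\lesssim N$.

Suppose that changing the signs in a set $U$, with $\abs U\le m$, gives a sequence
$a'$ with PSL at most $\lam$. Write $u=a\one_U$ and $T=T_y$, so $a'=a-2u$.
If $y_k\ne0$, then
$$
\mathrm{sgn}(y_k)\big(c_k(a)-c_k(a')\big)\ge\abs{s_k}-\tau-\lam
\ge\Sigma\abs{y_k}-12\tau .
$$
Since $\tau\norm y_1=O(\tau\sqrt{LM})=o(\Sigma)$, it follows from (\ref{expand}) that
\begin{equation}\label{need}
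\ip u{Ta}-\ip u{Tu}\ge(1-o(1))\,\Sigma/2=(1-o(1))\,m\sqrt{2\psi}.
\end{equation}

We now bound the left side from above. We have $\ip u{Tu}=\int Y\abs{\hat u}^2$ and
$-Y\le\eps\sqrt\psi+2t\one_\Omega+R$. Both $a$ and $a'$ have PSL $\tO(\sqrt n)$.
Since $\int\abs{\hat a}^4=n^2+2\sum c_k^2$, and likewise for $a'$, we get
$\int\abs{\hat u}^4\lesssim n^2$. By Cauchy--Schwarz and (\ref{symbol}),
$$
\int R\abs{\hat u}^2\lesssim ne^{-(1+\eps)\psi/2},
$$
so this term is $o(m)$.

Write $\int_\Omega\abs{\hat u}^2=\norm{Qu}_2^2$, where $Q$ is a real symmetric matrix
depending only on $y$, with eigenvalues in $[0,1]$. Its columns have squared length
$\abs\Omega\le\kappa$. Apply (T3) with $r=\lceil m\sqrt\kappa\,\rceil$. It gives a
vector $p$, from a list of $\exp\tO(m\sqrt\kappa)$ vectors depending only on $y$,
with $\norm{Qu-p}_2^2\le m\sqrt\kappa$. Put $v=Qp$. Then
$\norm v_2\le\norm p_2\le2\sqrt m$, and
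$$
\norm{Qu}_2^2=2\ip{Qu}p-\norm p_2^2+\norm{Qu-p}_2^2
\le2\ip uv-\norm v_2^2+m\sqrt\kappa .
$$
Therefore
\begin{equation}\label{linearized}
\ip u{Ta}-\ip u{Tu}\le\sum_{i\in U}\big(\abs{(Ta)_i}+4ta_iv_i\big)
-2t\norm v_2^2+\eps\sqrt\psi\abs U+o(m).
\end{equation}

Let $\Gamma=\{i:\abs{v_i}>\eps\}$, so that $\abs\Gamma=O(m)$, and define
$$
F(x)=\max_{\abs{U'}\le m}\sum_{i\in U'}\big(\abs{(Tx)_i}-t\big)_+
+\sum_{i\in\Gamma}\Big(\abs{(Tx)_i}+t(4x_iv_i-1)_+\Big).
$$
Treating $i\in\Gamma$ and $i\notin\Gamma$ separately, we see that the sum in
(\ref{linearized}) is at most $(1+4\eps)t\abs U+F(a)$.

For the moment, regard $y\in\cY_0$ and $v$ as fixed. The rows of $T$ have squared length
at most $2(1+\eps)$. By Chernoff's bound, the first term of $F(a)$ has expectation at
most $ne^{-(1+\eps)\psi/2}=o(m)$. Also $\bE\abs{(Ta)_i}\le2$, and
$$
\bE(4a_iv_i-1)_+=\tfrac12(4\abs{v_i}-1)_+\le2v_i^2 .
$$
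Hence $\bE F(a)\le2t\norm v_2^2+O(m)$. The function $F$ is convex, and its Lipschitz
constant is $\tO(\sqrt m)$ by (\ref{fourier}). By (T1), $F(a)$ exceeds its mean by $m$
with probability at most $\exp(-m/L^C)$. There are only
$\exp\tO(N+m\sqrt\kappa)=\exp\tO(m\sqrt\kappa)$ pairs $(y,v)$. So with high probability
$F(a)\le2t\norm v_2^2+O(m)$ for all of them, including the pair determined by $a$ and $U$.

Combining this with (\ref{need}) and (\ref{linearized}) gives
$$
(1-o(1))\,m\sqrt{2\psi}\le\big((1+4\eps)t+\eps\sqrt\psi\big)\abs U+O(m).
$$
Thus $\abs U\ge(1-7\eps)m$, which proves the lower bound.

\medskip
For the upper bound we first allow fractional changes, replacing $a$ by $a-2x$ with
$0\le a_ix_i\le1$. Changes in $I_1$ will remove almost all of the excess, and
changes in $I_0$ will remove what is left. Put
$$
\sigma=\kappa^{1/4}m,\qquad\Lambda=\kappa\sqrt{mn},\qquad\zeta=L^3\sigma/b,
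$$
and define three compact convex sets:
\begin{align*}
\cQ&=\{q\mbox{ supported on shifts }k\le n-b:\ \norm q_2\le\sigma,\ \norm q_*\le\Lambda\},\\
W_0&=\{\xi\mbox{ supported on }I_0:\ \norm\xi_\infty\le\zeta,\
 \norm\xi_*\le L^3\Lambda/\sqrt b\,\},\\
W_1&=\{u\mbox{ supported on }I_1:\ 0\le a_iu_i\le1,\
 \norm u_1\le(1+2\eps)m,\ \norm u_*\le\kappa^2\sqrt m\,\}.
\end{align*}
Only $W_1$ is random, and it depends only on the signs in $I_1$. Let
$H(z)=\max_{q\in\cQ}\ip zq$.

The set $\cQ$ consists of the errors that we can remove at negligible cost.
To prove this we combine a small-ball estimate with a net, a method applied to
random convolutions by Mendelson, Rauhut \& Ward \cite{MRW}.

\medskip
{\bf Fact D.} With high probability, for every $q\in\cQ$ there is a $\xi\in W_0$ with
$\norm{c(a,\xi)-q}_\infty\le\tau$.

{\bf Proof of Fact D:}

By the separating hyperplane theorem, it is enough to show that
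\begin{equation}\label{dualD}
\max_{\xi\in W_0}\ip\xi{T_za}\ge H(z)-\tau
\end{equation}
for all $z$ with $\norm z_1=1$. As $0\in W_0$, we need only consider $z$ with $H(z)>\tau$.

Fix such a $z$, and a $q\in\cQ$ with $\ip zq=H(z)$. Let $P$ be the $n\times n$ matrix with
$P_{i,i+k}=q_k/b$ for $i\in I_0$ and $1\le k\le n-b$, and all other entries zero.
Its rows have length at most $\sigma/b$, and
$$
\norm P\le\Lambda/b\le\kappa,\qquad\mathrm{tr}(T_zP)=H(z).
$$
The singular values $\nu_1\ge\nu_2\ge\cdots$ of $T_zP$ therefore have sum at least $H(z)$.
So we can choose $r=r(z)$ with $r\nu_r\ge H(z)/2L$. Since $\nu_1\le2\kappa\le1$, we have
$r\ge\tau/2L$. By the singular value decomposition, there are an orthogonal projection
$\Pi$ of rank $r$ and a matrix $V=V\Pi$ with $\norm V\le1$ such that $T_zPV=\nu_r\Pi$.

Define the convex function
$$
F_{z,r}(x)=\max\big\{\ip\xi{T_zx}:\ \xi\in W_0,\ \norm\xi_2\le2L^2\kappa\sqrt r\,\big\}.
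$$
Consider $\xi=L^2PVa$. By Chernoff's bound, applied to its entries and to the values of
$\hat\xi$, it lies in $W_0$ with probability $1-o(1)$. Also $\norm{\Pi a}_2^2$ has mean $r$
and variance at most $2r$, so it lies in $[r/2,2r]$ with probability $1-o(1)$.
When both events occur, $\xi$ is allowed in the maximum, and every $x$ with
$\norm{x-a}_2\le\sqrt r/6$ satisfies
$$
F_{z,r}(x)\ge L^2\nu_r\ip{\Pi a}x\ge L^2r\nu_r/4>2H(z).
$$
So the distance from $a$ to the convex set $\{x:F_{z,r}(x)\le2H(z)\}$ has mean at least
$\sqrt r/12$. Applying (T1) to this distance gives
\begin{equation}\label{smallball}
\bP\big[F_{z,r}(a)\le2H(z)\big]\le Ce^{-r/C}.
\end{equation}

For each $r$, (T3) lets us divide the vectors $z$ with $r(z)=r$ into
$\exp O((\kappa r+1)L)$ cells of Euclidean diameter at most $(\kappa r)^{-1/2}$.
In each cell choose a point $z^\circ$ at which $H$ is at least half its supremum over the
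cell. Summing (\ref{smallball}) over these points and over $r\ge\tau/2L$, we find that with
high probability $F_{z^\circ,r}(a)>2H(z^\circ)$ for all of them. If $a$ is regular and
$z$ is in the cell of $z^\circ$, then (\ref{fourier}) gives
$$
F_{z,r}(a)-F_{z^\circ,r}(a)\lesssim\kappa\sqrt r\cdot\sqrt n\cdot(\kappa r)^{-1/2}
=\sqrt{\kappa n}.
$$
This difference is $o(\tau)$, and (\ref{dualD}) follows.

\medskip
Now fix a constant $C_0$ and put $m'=(1+\eps)m$. Let $\cY$ be the set of vectors $y$
supported on the shifts $b\le k\le n/3$ such that $\norm y_\infty\le L\sqrt n$ and such that
$v=y/4m'$ satisfies
\begin{equation}\label{class}
\norm v_\infty\le1-\frac\eps2,\qquad\norm v_2^2\le(1-\eps)\frac\psi2,\qquad
\sum_kv_k^4\le\frac{\eps\psi}{16},\qquad\norm v_*\le L^{C_0}.
\end{equation}

{\bf Fact E.} With high probability, for every $y\in\cY$ there are $u\in W_1$ and
$q\in\frac12\cQ$ with $\norm{y-2c(a,u)-q}_\infty\le\tau$.

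{\bf Proof of Fact E:}

Throughout the proof we condition on the signs in $I_1$. We may assume that
$\norm{a\one_{I_1}}_*$ and $\norm{c(a\one_{I_1})}_\infty$ are at most $L\sqrt b$.

We first show that for each fixed $y\in\cY$ there is a random $u\in W_1$ with
\begin{equation}\label{mean}
\norm{\,\bE[2c(a,u)]-y\,}_\infty\le\tau/4 .
\end{equation}
We weight each position by a truncated likelihood ratio. Let
$K=e^{(1-\eps/4)\psi/2}$ and $\phi(x)=x/(1+x/K)$. For $i\in I_1$, put
$$
R_i=\prod_{b\le k\le n/3}(1+v_ka_ia_{i+k})(1+v_ka_ia_{i-k}),\qquad
w_i=\frac{m'}b\,\phi(R_i),\qquad u_i=a_iw_i .
$$
The positions $i\pm k$ in the product are distinct, lie in $[0,n)$, and avoid $I_1$.
So $\bE R_i=1$, and $\rho=\bE w_i\le m'/b$ does not depend on $i$. Also
$0<w_i\le\bar w$, where $\bar w=m'K/b$. Since $\bar w\lesssim e^{-\eps\psi/8}/\kappa$,
we have $\bar w\le\kappa^5$.

Let $R'$ be $R_i$ with one factor $1+v_ka_ia_{i\pm k}$ omitted. Averaging first over
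$a_{i\pm k}$ and using the mean value theorem, we get
$$
\bE\big[\phi(R_i)a_ia_{i\pm k}\big]=v_k\,\bE\big[R'\phi'(R'')\big]
\qquad\mbox{with }0\le R''\le2R'.
$$
Put $\delta=\eps/4$. Then $0\le1-\phi'(R'')\le\min\{1,4R'/K\}\le(4R'/K)^\delta$.
For $\abs x\le1$, the binomial series gives
$$
\tfrac12\big((1+x)^{1+\delta}+(1-x)^{1+\delta}\big)
\le1+\tfrac12\delta(1+\delta)x^2+\delta x^4 .
$$
So by (\ref{class}),
$$
K^{-\delta}\,\bE(R')^{1+\delta}
\le\exp\Big(\delta\Big[(1+\delta)\norm v_2^2+2\sum_kv_k^4-\log K\Big]\Big)
\le e^{-\eps^2\psi/32}\le\kappa .
$$
It follows that $\bE[2c(a,u)_k]=4m'v_k(1+O(\kappa))=y_k+o(\tau)$ for $b\le k\le n/3$.
For any other $k$, a term $u_ia_{i\pm k}$ has mean zero unless $i\pm k\in I_1$, so
$\bE[2c(a,u)_k]=4\rho\,c_k(a\one_{I_1})=o(\tau)$.

Next we check that $u\in W_1$ except with very small probability. We can write
$w_i=\bar w\,\varphi\big(a_i(T_\vartheta a)_i+\mathrm{const}\big)$, where $\varphi$ is the
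logistic function and $\vartheta_k=\mathrm{artanh}\,v_k$. By (\ref{class}),
$\vartheta_k=v_k+O(v_k^2)$, so $\norm\vartheta_\infty=O(1)$ and
$\norm\vartheta_2\le\norm\vartheta_*\lesssim1$. Let $Z=\sum w_i$ and
$F=\sum\gamma_iw_i$, with constants $\abs{\gamma_i}\le1$. For $j\notin I_1$,
Taylor's theorem and (\ref{logistic}) give
$$
\partial_jF=(T_\vartheta w')_j+O\Big(\sum_i\vartheta_{\abs{i-j}}^2w_i\Big),
$$
where $w'$ does not depend on $j$ and $\abs{w_i'}\le w_i$. Hence
$\abs{\nabla F}\lesssim\norm w_2\le\sqrt{\bar wZ}$. Taking $F=Z$ and using (\ref{grad}),
we get $\sqrt Z-\bE\sqrt Z\prec\sqrt{\bar w}$, while $\bE\sqrt Z\le\sqrt{m'}$.
For general $F$, (\ref{grad}) now gives $F-\bE F\prec\sqrt{\bar wm}$. Also
$$
\norm{\bE u}_*=\rho\norm{a\one_{I_1}}_*\lesssim m/\sqrt b\le\sqrt{\bar wm}.
$$
Thus $\norm u_*\prec\kappa^{5/2}\sqrt m$, and $u\in W_1$ with probability at least
$1-n^{-10}$. Replacing $u$ by $0$ when $u\notin W_1$ proves (\ref{mean}).

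We now pass from this average statement to one about all $y$ at once. Put
$$
G_z(x)=\max_{u\in W_1}2\ip u{T_zx},\qquad
\mathcal Z=\{z:\tfrac12H(z)+\tau\norm z_1=1\}.
$$
By (\ref{mean}), $\bE G_z(a)\ge\ip zy-1/4$ for all $z\in\mathcal Z$ and $y\in\cY$.
If the fact fails for some $y$, then separation gives a $z\in\mathcal Z$ with
$G_z(a)<\ip zy-1$. By (T3), there is a subset of $\mathcal Z$ of size $\exp\tO(m)$ that comes
within $(mn)^{-1/2}$ of every point of $\mathcal Z$. Moving $z$ by this distance changes
$G_z(a)$ by $O(\kappa^2)$, by (\ref{fourier}), and changes $\ip zy$ by $\tO(\sqrt{m/n})$.
So failure implies that some $z$ in this subset satisfies
\begin{equation}\label{dev}
G_z(a)<\bE G_z(a)-1/2 .
\end{equation}

Fix such a $z$. Each $c(a,u)$ with $u\in W_1$ is supported on the shifts $k\le n-b$.
On these shifts, $H$ is the norm dual to $\max\{\norm q_2/\sigma,\norm q_*/\Lambda\}$.
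Since $H(z)\le2$, the restriction of $z$ to these shifts can be written as $z'+z''$, where
$$
\norm{z'}_2\le2/\sigma,\qquad\abs{\ip{z''}q}\le2\norm q_*/\Lambda
$$
for all $q$ supported there. By (\ref{fourier}),
$$
G_z(a)-G_{z'}(a)\lesssim\norm a_*\,\kappa^2\sqrt m/\Lambda=\kappa\norm a_*/\sqrt n .
$$
This difference is $o(1)$ in expectation, and also whenever $a$ is regular.
So for regular $a$, (\ref{dev}) implies $G_{z'}(a)<\bE G_{z'}(a)-1/4$. But $G_{z'}$ is
convex, with Lipschitz constant $O(\kappa^2\sqrt m/\sigma)=o(\kappa/\sqrt m)$.
By (T1), this event has probability at most $e^{-m/\kappa}$. A union bound over the
$\exp\tO(m)$ choices of $z$ finishes the proof.

\medskip
{\bf Proof of Proposition 1 (upper bound):}

Write $X=y+X'$, where $y$ is the restriction of $X$ to $b\le k\le n/3$.
By Fact C, with high probability
$$
\norm y_\infty\le(4+o(1))m_1,\qquad\norm y_2^2\le(8+o(1))m^2\psi,\qquad
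\sum_ky_k^4=o(m^4\psi),
$$
and $\norm y_*,\norm{X'}_*\lesssim m$. So $y\in\cY$ for a suitable $C_0$.
By Fact A,
$$
\bE\norm{X'}_2^2\lesssim bne^{-\psi}+n^2e^{-4\psi/3}\lesssim\kappa m^2 .
$$
If $a$ is regular, then $X_k=0$ for $k>n-b$. Hence $X'\in\frac14\cQ$ with high
probability. Fix a regular $a$ for which these statements and Facts D and E hold,
and take $u$ and $q$ from Fact E.

For $\xi\in W_0$, put
$$
x(\xi)=u+\tfrac12\big(\xi+\zeta a\one_{I_0}\big).
$$
The last term ensures that $0\le a_ix_i(\xi)\le1$ for all $i$. We have
$$
\norm{x(\xi)}_1\le(1+2\eps)m+b\zeta=(1+2\eps+o(1))m,\qquad
\norm{x(\xi)}_*\lesssim\sqrt{\kappa m}.
$$
By (\ref{fourier}), $\norm{c(x(\xi))}_2\le\norm{c(x(\xi))}_*\lesssim\kappa m$.
This vector is supported on shifts $k\le n/2+b$, so $4c(x(\xi))\in\frac14\cQ$ and
$$
q(\xi)=q+X'+4c(x(\xi))\in\cQ .
$$
Assign to each $\xi\in W_0$ the set of $\xi'\in W_0$ with
$\norm{c(a,\xi')-q(\xi)}_\infty\le\tau$. These sets are convex, they are nonempty by
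Fact D, and the assignment has closed graph. By Kakutani's fixed point theorem, some
$\xi$ belongs to its own set. Let $x=x(\xi)$. By (\ref{expand}),
\begin{align*}
c(a-2x)={}&\big(c(a)-X\big)+\big(y-2c(a,u)-q\big)\\
&+\big(q(\xi)-c(a,\xi)\big)-\zeta c(a,a\one_{I_0}).
\end{align*}
The first term is bounded by (\ref{slack}). Each of the others has entries at most
$\tau$ in absolute value, the last by regularity. So
$\norm{c(a-2x)}_\infty\le\lam-7\tau$.

It remains to round. Form $a'$ by changing each $a_i$ independently with probability
$a_ix_i$. Then $\bE a'=a-2x$, and so $\bE c(a')=c(a-2x)$. Split the terms
$a_j'a_{j+k}'$ of $c_k(a')$ into two classes according to the parity of
$\lfloor j/k\rfloor$. Within a class the terms are independent, and their variances
sum to at most $8\norm x_1=O(m)$. By Bernstein's inequality for independent sums,
with positive probability every $c_k(a')$, and also the number of changes, is within
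$L\sqrt m$ of its mean. Since $L\sqrt m=o(\tau)$, such an $a'$ has PSL at most $\lam$,
and it differs from $a$ in at most $(1+3\eps)m$ positions. As $\eps$ was arbitrary,
Proposition 1 follows.

\medskip
{\bf Proof of Corollary 2:}

Let $\psi=L-\beta\log L$. If $\beta<3/2$, then $M\to0$, and the first claim of Fact A
shows that almost all sequences need no change. If $\beta>3/2$, then Proposition 1
applies, with
$$
m_1=(1+o(1))\Big(\beta-\frac32\Big)\sqrt{\frac n{32L}}\,\log L,\qquad
m_2=(1+o(1))\frac{\sqrt n\,L^{(2\beta-7)/4}}{\sqrt8\,\pi^{1/4}} .
$$
The ratio $m_2/m_1$ has order $L^{(2\beta-5)/4}/\log L$. It tends to $0$ if
$\beta\le5/2$, and to infinity otherwise.

\medskip
{\bf Proof of Corollary 3:}

Take $\psi=\alpha L$ in Proposition 1. Then $m_1=O(\sqrt{nL})=o(m_2)$.

\medskip
{\bf Proof of Corollary 4:}

Let $\psi^*=2\log(n/r)-\frac72\log(2\log(n/r))-\log(8\sqrt\pi)$, and take
$\psi=\psi^*\pm\eps$. Then $\psi/\log L\to\infty$, and
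$$
\psi_0-\psi=2\log\frac r{\sqrt n}+\frac72\log\log\frac nr-\frac32\log L+O(1).
$$
This tends to infinity, as we see by treating $r\le n^{3/4}$ and $r>n^{3/4}$ separately.
The same formula shows that $m_1=O\big((\psi_0-\psi)\sqrt{n/L}\big)=o(r)$, and
substitution gives $m_2=(e^{\mp\eps/2}+o(1))r$. By Proposition 1, for almost all sequences
$r$ changes suffice to reach the level $\sqrt{2n(\psi^*+\eps)}$, but not the level
$\sqrt{2n(\psi^*-\eps)}$. This proves the corollary.

\medskip
We close with the asymptotic repair cost of a random sequence for several target
levels $\sqrt{2n\psi}$. The constants are rounded to three decimal places.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c}
$\psi$ & number of changes needed \\ \hline
$\log n-\log\log n$ & $0$ \\
$\log n-2\log\log n$ & $0.088\,\sqrt n\,(\log n)^{-1/2}\log\log n$ \\
$\log n-\frac52\log\log n$ & $0.177\,\sqrt n\,(\log n)^{-1/2}\log\log n$ \\
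$\log n-3\log\log n$ & $0.266\,\sqrt n\,(\log n)^{-1/4}$ \\
$\log n-\frac72\log\log n$ & $0.266\,\sqrt n$ \\
$\frac12\log n$ & $0.893\,n^{3/4}(\log n)^{-7/4}$
\end{tabular}
\end{center}

\end{document}
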